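# A short proof that augmentation by an invariant subspace is at least as good as deflation by preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiermann, Ernst and Schneider compared two ways of using a finite-dimensional, exactly invariant subspace in a minimal residual (MR) Krylov subspace method. Over one cycle from a common initial residual, augmenting the Krylov space never leaves a larger residual than preconditioning by the inverse on that subspace. We prove their theorem, with its componentwise inequalities and its equality case, in a few lines and without auxiliary lemmas, by observing that the first residual is an orthogonal projection of the second. The argument also determines exactly when the two residuals agree. In addition, we give a short proof of their theorem on the worst-case optimality of truncation based on canonical angles.

*MSC:* 65F10

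*Keywords:* Augmented Krylov subspace methods; Deflation; Preconditioning; Optimal truncation; GMRES

## 1. Introduction

A restarted Krylov subspace method for the linear system

$$Ax=b,\qquad A\ \text{nonsingular}, \tag{1}$$

can often be accelerated if an invariant subspace $\mathscr U$ of $A$ is known, at least approximately. One possibility, due to Morgan [11] and studied further by Saad [12], is to add $\mathscr U$ to the Krylov space. Another is to build a preconditioner from $\mathscr U$, as is done by Erhel et al. [6], Baglama et al. [1] and Kharchenko and Yeremin [9]. Both families are surveyed in [3,13].

The main comparison result of Eiermann, Ernst and Schneider [5, Theorem 4.6] says that, for exactly invariant $\mathscr U$ and a common initial residual, a cycle of the augmented MR method does at least as well as a cycle of the preconditioned one. Their proof passes through a third MR problem, posed for the compression of $A$ to $\mathscr U^\perp$. A formula for successive subspace corrections [5, Section 2.3] and a description of projected Krylov spaces [5, Lemma 3.3] show that the augmented method solves this problem [5, Lemma 4.3]. A second use of Lemma 3.3 shows that the projected residual of the preconditioned method is admissible for it.

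The equivalence of augmented and projected problems was later put in a general framework by Gaul et al. [8]. A related residual inequality, between deflation and the balancing preconditioner, was obtained under certain conditions by Erlangga and Nabben [7]. For the comparison theorem itself, the proof in [5] is the simplest earlier one known to us.

The purpose of this note is to show that the third problem is unnecessary. The space over which the augmented method minimizes is the sum of $\mathscr U$ and the space over which the preconditioned method minimizes, and every assertion of the theorem can be read off from this. As in [5], we work in a Hilbert space $\mathscr H$ with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, on which $A$ is bounded and invertible.

Section 2 fixes the notation. Section 3 proves the comparison theorem and extends it to other preconditioners. Section 4, which is independent of Section 3, treats the other principal result of [5], on the truncation strategy of de Sturler [14]. No result of [5] is used in any proof.

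## 2. Minimal residual approximations

We write $P_{\mathscr X}$ for the orthogonal projection onto a closed subspace $\mathscr X$. Let $r_0=b-Ax_0$ be the residual of an initial guess for (1). The MR method with a finite-dimensional *correction space* $\mathscr C$ minimizes $\|r_0-Ac\|$ over $c\in\mathscr C$. In terms of the *approximation space* $\mathscr W=A\mathscr C$, its residual is

$$r=(I-P_{\mathscr W})r_0,\qquad\text{so that}\qquad r_0-r\in\mathscr W,\quad r\perp\mathscr W. \tag{2}$$

This is all we need to know about MR methods. The Krylov spaces of an operator $B$ are denoted by

$$\mathscr K_m(B,r_0)=\operatorname{span}\{r_0,Br_0,\dots,B^{m-1}r_0\},\qquad m\ge1.$$

They are not required to have dimension $m$.

## 3. Deflation with an invariant subspace

### 3.1. The two methods

Let $\mathscr U$ be a finite-dimensional $A$-invariant subspace and put $\mathscr T=\mathscr U^\perp$. Since $A$ is injective, $A\mathscr U=\mathscr U$. Morgan's method uses the correction space $\mathscr U+\mathscr K_m(A,r_0)$, so its approximation space is

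$$\mathscr W^M=\mathscr U+\operatorname{span}\{Ar_0,\dots,A^mr_0\}.$$

The preconditioner $M$ of Erhel et al., in the form given in [5, Eq. (48)], acts as $A$ on $\mathscr U$ and as the identity on $\mathscr T$. The right-preconditioned operator is therefore

$$B:=AM^{-1}=P_{\mathscr U}+AP_{\mathscr T}=A+(I-A)P_{\mathscr U}, \tag{3}$$

and the MR method for $B$ with correction space $\mathscr K_m(B,r_0)$ has the approximation space

$$\mathscr W^E=\operatorname{span}\{Br_0,\dots,B^mr_0\}.$$

We denote the two MR residuals by $r_m^M$ and $r_m^E$.

### 3.2. Comparison of the residuals

The following is Theorem 4.6 of [5], with a necessary and sufficient condition for equality added.

**Theorem 3.1.** *Let $\mathscr U$ be finite dimensional and $A$-invariant. For every $r_0\in\mathscr H$ and $m\ge1$,*

$$0=\|P_{\mathscr U}r_m^M\|\le\|P_{\mathscr U}r_m^E\|\qquad\text{and}\qquad\|P_{\mathscr T}r_m^M\|\le\|P_{\mathscr T}r_m^E\|, \tag{4}$$

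*and hence $\|r_m^M\|\le\|r_m^E\|$. Moreover, $r_m^M=r_m^E$ if and only if $P_{\mathscr U}r_m^E=0$. This is the case whenever $\mathscr T$ is also $A$-invariant and $P_{\mathscr U}r_0=0$.*

**Proof.** By (3), the range of $B-A$ lies in $\mathscr U$. Thus $x-y\in\mathscr U$ implies $Bx-Ay=(B-A)x+A(x-y)\in\mathscr U$. Starting from $x=y=r_0$, we get $B^jr_0-A^jr_0\in\mathscr U$ for all $j$, and so

$$\mathscr W^M=\mathscr U+\mathscr W^E. \tag{5}$$

The orthogonal projection $Q=I-P_{\mathscr W^M}$ therefore annihilates both $r_0-r_m^E\in\mathscr W^E$ and $P_{\mathscr U}r_m^E\in\mathscr U$, which gives

$$r_m^M=Qr_0=Qr_m^E=QP_{\mathscr T}r_m^E. \tag{6}$$

Since $Q$ maps into $\mathscr T$ and does not increase norms, (4) follows.

By (6), $r_m^M=r_m^E$ if and only if $r_m^E\perp\mathscr W^M$. As $r_m^E\perp\mathscr W^E$, this is equivalent by (5) to $r_m^E\in\mathscr T$. Finally, $B=A$ on $\mathscr T$. If $\mathscr T$ is $A$-invariant and contains $r_0$, it thus contains every $B^jr_0$, and hence $r_m^E$. □

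The induction leading to (5) is the counterpart of the one behind [5, Lemma 3.3]. Here it compares $A$ with $B$ directly, instead of comparing each with $P_{\mathscr T}AP_{\mathscr T}$. This removes the compressed equation, its Krylov spaces, the two-stage projection formula and the equivalence lemma [5, Lemma 4.3].

**Remark.** Identity (6) also measures the gain from augmentation:

$$\|r_m^E\|^2=\|r_m^M\|^2+\|r_m^E-r_m^M\|^2 .$$

The invariance of $\mathscr T$ cannot be omitted from the last assertion of the theorem. For

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad \mathscr U=\operatorname{span}\left\{\begin{bmatrix}1\\0\end{bmatrix}\right\},\qquad r_0=\begin{bmatrix}0\\1\end{bmatrix},$$

we have $M=I$ and $P_{\mathscr U}r_0=0$, but $r_1^M=0$ while $r_1^E=\tfrac12[-1\ \ 1]^{\mathrm T}$.

### 3.3. Other preconditioners

Analogues of Theorem 3.1 for the preconditioners of [1] and [9] are indicated in [5] without full proofs. The argument above handles such variants together. We write $N$ for the operator that takes the place of $M^{-1}$.

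**Corollary 3.2.** *Let $\mathscr U$ be as in Theorem 3.1, and let $N$ be bounded and invertible with $\operatorname{range}(N-I)\subseteq\mathscr U$. Let $r=b-Ax_m$, where $x_m$ is the $m$th iterate from $x_0$ of the MR Krylov subspace method preconditioned by $N$ from the right or from the left. Then (4) holds with $r$ in place of $r_m^E$. If, in addition, $\mathscr T$ is $A$-invariant, $r_0\in\mathscr T$ and $N=I$ on $\mathscr T$, then $r=r_m^M$.*

**Proof.** Define $\mathscr W^E$ with $B=AN$. The range of $B-A=A(N-I)$ lies in $\mathscr U$, so (5) holds as before. Both methods draw their corrections from $N\mathscr K_m(AN,r_0)=\mathscr K_m(NA,Nr_0)$. Hence $r_0-r\in\mathscr W^E$, and this is the only property of $r_m^E$ used for (6) and (4).

Under the additional assumptions, the affine space $r_0+\mathscr W^E$ lies in $\mathscr T$. On it, the quantities $\|r\|$ and $\|Nr\|$ minimized by the two methods coincide. In either case $r$ is then orthogonal to both $\mathscr W^E$ and $\mathscr U$, so $r=Qr=r_m^M$. □

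The choice $N=\theta A^{-1}P_{\mathscr U}+P_{\mathscr T}$ with $\theta\ne0$ satisfies both conditions on $N$. It covers scaled versions of $M$, as well as the left preconditioning of [1] as formulated in [5]. An invertible product of factors $I+v_j\tilde v_j^{\,*}$, as used in [9], satisfies the range condition when all $v_j\in\mathscr U$. It is the identity on $\mathscr T$ when all $\tilde v_j\in\mathscr U$.

## 4. Truncation and canonical angles

Let $\mathscr W_1$ and $\mathscr W_2$ be approximation spaces of finite dimensions $p,q\ge1$ with $\mathscr W_1\cap\mathscr W_2=\{0\}$, and let $\mathscr W=\mathscr W_1+\mathscr W_2$. An MR step with $\mathscr W_1$ leaves the residual $r_1=(I-P_{\mathscr W_1})r_0$. If only a subspace $\mathscr S\subseteq\mathscr W_1$ is kept for orthogonalization, the next step projects $r_1$ onto

$$\mathscr Z(\mathscr S)=(\mathscr S+\mathscr W_2)\cap\mathscr S^\perp .$$

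The error caused by the truncation is thus $E_{\mathscr S}r_0$, where

$$E_{\mathscr S}=\bigl(P_{\mathscr Z(\mathscr W_1)}-P_{\mathscr Z(\mathscr S)}\bigr)(I-P_{\mathscr W_1}).$$

Following [5], we use principal vectors (see [2]). Put $s=\min\{p,q\}$. The singular value decomposition provides orthonormal bases $u_1,\dots,u_p$ of $\mathscr W_1$ and $v_1,\dots,v_q$ of $\mathscr W_2$ with $(v_j,u_i)=0$ for $i\ne j$ and $(v_j,u_j)=\gamma_j$ for $j\le s$. Here $1>\gamma_1\ge\dots\ge\gamma_s\ge0$ are the cosines of the canonical angles. For $j\le s$, set

$$\sigma_j=\sqrt{1-\gamma_j^2},\qquad z_j=(v_j-\gamma_ju_j)/\sigma_j,\qquad y_j=\sigma_ju_j-\gamma_jz_j,$$

and for $s<j\le p$, set $\gamma_j=0$ and $y_j=u_j$.

The planes $\operatorname{span}\{u_j,v_j\}$, $j\le s$, are orthogonal to each other and to the basis vectors of index greater than $s$. Both $\{u_j,z_j\}$ and $\{v_j,y_j\}$ are orthonormal bases of the $j$th plane. Consequently the $z_j$ are orthonormal and orthogonal to $\mathscr W_1$, and $v_1,\dots,v_q,y_1,\dots,y_p$ is an orthonormal basis of $\mathscr W$.

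The next result is Theorem 2.8 of [5]. It is proved there by computing a matrix expression for the error of an arbitrary $\mathscr S$. We replace this computation by the dimension count familiar from the theorem of Eckart, Young and Mirsky on low-rank approximation [4,10].

**Theorem 4.1.** *With the above notation, let $0\le\ell<p$ and $\mathscr S_\ell=\operatorname{span}\{u_1,\dots,u_\ell\}$. Then*

$$\|E_{\mathscr S_\ell}r_0\|^2=\sum_{j=\ell+1}^{s}\gamma_j^2\,|(r_1,z_j)|^2\qquad\text{for all } r_0\in\mathscr H. \tag{7}$$

*In the operator norm, $\|E_{\mathscr S}\|\ge\gamma_{\ell+1}=\|E_{\mathscr S_\ell}\|$ for every $\ell$-dimensional subspace $\mathscr S\subseteq\mathscr W_1$.*

**Proof.** For every $\mathscr S\subseteq\mathscr W_1$ we have $P_{\mathscr Z(\mathscr S)}=P_{\mathscr S+\mathscr W_2}-P_{\mathscr S}$ and $P_{\mathscr S}r_1=0$. Therefore

$$E_{\mathscr S}r_0=(P_{\mathscr W}-P_{\mathscr S+\mathscr W_2})r_1. \tag{8}$$

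Since $\mathscr S_\ell+\mathscr W_2=\operatorname{span}\{v_1,\dots,v_q,y_1,\dots,y_\ell\}$, this gives $E_{\mathscr S_\ell}r_0=\sum_{j=\ell+1}^p(r_1,y_j)y_j$. Because $r_1\perp\mathscr W_1$, the coefficient $(r_1,y_j)$ equals $-\gamma_j(r_1,z_j)$ for $j\le s$ and vanishes for $j>s$. This proves (7), and Bessel's inequality yields $\|E_{\mathscr S_\ell}\|\le\gamma_{\ell+1}$.

For the lower bound we may assume $\ell<s$, as otherwise $\gamma_{\ell+1}=0$. If $\dim\mathscr S=\ell$, the space $(\mathscr S+\mathscr W_2)\cap\mathscr W_2^\perp$ has dimension $\ell$, so some unit vector $z\in\operatorname{span}\{z_1,\dots,z_{\ell+1}\}$ is orthogonal to it. Then $z\perp\mathscr W_1$ and $P_{\mathscr S+\mathscr W_2}z=P_{\mathscr W_2}z$, so (8) gives $E_{\mathscr S}z=E_{\mathscr S_0}z$. Applying (7) to $\mathscr S_0=\{0\}$, we obtain

$$\|E_{\mathscr S}z\|^2=\sum_{j=1}^{\ell+1}\gamma_j^2|(z,z_j)|^2\ge\gamma_{\ell+1}^2.\qquad\square$$

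**Remark.** In [5] the square on the left of (7) is omitted, and optimality is phrased as minimization over all $r_0$. The proof given there minimizes the largest eigenvalue of the quadratic form $\|E_{\mathscr S}r_0\|^2$, which is the worst-case sense used above. Optimality for each individual $r_0$ fails when $\ell\ge1$ and $\gamma_{\ell+1}>0$. To see this, take $r_0=z_{\ell+1}$. Then $E_{\mathscr S_\ell}r_0\neq0$ by (7), whereas $E_{\mathscr S}r_0=0$ by (8) for every $\mathscr S$ containing $u_{\ell+1}$.

## 5. Concluding remark

Identity (5) explains the advantage of augmentation: the preconditioner changes the Krylov vectors only by elements of $\mathscr U$, and the augmented method already minimizes over all such changes. Like the original theorem, this concerns an exactly invariant subspace and a single cycle from a common residual. We make no claim about nearly invariant subspaces, or about later cycles, in which the two methods generally start from different residuals.
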